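# Plug-and-Play SALSA with Unfrozen Mixture Weights: A Sharp Lipschitz Threshold at Large Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) methods insert a denoiser into a splitting algorithm. Teodoro, Bioucas-Dias, and Figueiredo proved that PnP-SALSA, their algorithm for hyperspectral sharpening, converges with a zero-mean Gaussian mixture patch denoiser whose posterior weights are frozen. Freezing makes the denoiser linear and non-expansive. We determine how expansive the denoiser may be when the weights are not frozen and the penalty parameter is large. For a normalized blur and a penalty of at least six times the smoothness constant of the data terms, the algorithm converges to a stationary point whenever the denoiser is 3-Lipschitz. The constant 3 cannot be increased: for any larger bound, some mixture denoiser within that bound makes the algorithm oscillate from its prescribed initialization, at every large penalty and for suitable data. Giving the denoiser block four times the weight of each data block removes the Lipschitz condition, and no smaller weight does. We also obtain the threshold for other well-conditioned splittings.

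## I. Introduction

The plug-and-play (PnP) approach [2] solves an imaging inverse problem by running the alternating direction method of multipliers (ADMM) with a denoiser in place of a proximity operator. Teodoro, Bioucas-Dias, and Figueiredo [1] use a patch denoiser built from a Gaussian mixture model (GMM). For hyperspectral (HS) sharpening they insert it into SALSA [3], a form of ADMM that updates the data blocks and the denoiser block in parallel.

Their convergence proof requires the posterior weights of the mixture to be frozen. They motivate this with a two-component example in which the exact minimum mean squared error (MMSE) denoiser is expansive [1, Fig. 1]. That example shows where the proof stops, but it leaves three questions about the algorithm:

- **(a)** Can PnP-SALSA actually fail with the exact denoiser?
- **(b)** How much expansiveness does it tolerate?
- **(c)** Can it be adjusted to accept every mixture?

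When the data term and the denoiser are applied one after the other, much is known. There are guarantees for denoisers with a contractive residual [4], [5], and for MMSE denoisers with a sufficiently smooth implicit regularizer [6]. With a smooth data term and a large penalty, general nonconvex proximity operators are allowed [7], [8].

These results do not cover the parallel form. Alcantara and Takeda [9] point out that the theory of weakly monotone splitting is incompatible with it, and they use a different reformulation. Evens, Latafat, and Patrinos [10] analyze it under a semimonotonicity assumption relative to a solution. Lin et al. [11] prove convergence of a parallel splitting with fixed prox-regular terms, under a subtransversality condition, a large penalty, and restricted initializations. They also exhibit a two-cycle, which, like the earlier nonconvergent example in [12], uses a nonconvex constraint set. To our knowledge, the largest Lipschitz constant that the parallel form tolerates has not been identified.

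Our contributions are as follows. Here $m$ is the squared norm of the operator that feeds the data blocks, and the sharpening algorithm of [1] has $m=2$.

- **(i)** For convex, analytic, $L$-smooth data terms, we prove convergence with every exact zero-mean GMM denoiser of Lipschitz constant at most $(4m+1)/(2m-1)$. No bound is needed if $m\le 1/2$. For $m\le2$, a penalty $\rho\ge 6L$ suffices. For $m>2$, we need a splitting of condition number at most 3 and a penalty bound that depends on $m$.
- **(ii)** We construct zero-mean GMMs showing that this constant is optimal for every $m>1/2$, however large the penalty is. For $m=2$, we find a second sharp constant, $17/2$: at large penalties only period two can persist below it, and longer oscillations occur above it.
- **(iii)** We deduce the threshold 3 and the critical weight 4 for HS sharpening. We also give a two-component example with a strongly convex objective in which almost every initialization fails.

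The two-step energy in our proof adapts an idea from the theory of parallel symmetric networks [13], [14]. We combine it with a frequency-domain argument in the style of [15], [16], and with the Łojasiewicz technique of [17].

Section II fixes the setting. Section III proves convergence, and Section IV constructs the counterexamples. Sections V and VI treat the two observation models of [1], and Section VII concludes. The longer proofs are in the appendices.

## II. PnP-SALSA and Exact GMM Denoisers

### A. The Algorithm

Let $A$ stack the linear operators $H_1,\dots,H_{J-1}$ of the data blocks, and set
$$H=\begin{bmatrix}A\\ I\end{bmatrix},\qquad m=\|A\|^2 .$$
A vector in the product space is written $v=(v_d,v_J)$, with data part $v_d$ and denoiser part $v_J$. Let $g(v_d)=\sum_{j<J}g_j(v_j)$ and $f(x)=g(Ax)$. Throughout, $g$ is convex and real-analytic, and $\nabla g$ is $L$-Lipschitz. Least-squares terms qualify.

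Given a denoiser $D$ and a penalty $\rho>0$, put $F(z)=(\mathrm{prox}_{g/\rho}(z_d),D(z_J))$. Starting from $(v^0,u^0)$, PnP-SALSA computes
$$
\begin{aligned}
x^{k+1}&=(H^TH)^{-1}H^T(v^k+u^k), & z^{k+1}&=Hx^{k+1}-u^k,\\
v^{k+1}&=F(z^{k+1}), & u^{k+1}&=v^{k+1}-z^{k+1}.
\end{aligned}\tag{1}
$$
Let $\Pi$ be the orthogonal projector onto the range of $H$, and let $\Pi^\perp=I-\Pi$. With $r^k=z^k-v^k=-u^k$ for $k\ge1$, the iteration becomes
$$z^{k+1}=T(z^k):=\Pi v^k+\Pi^\perp r^k,\qquad z^1=\Pi v^0-\Pi^\perp u^0.\tag{2}$$

### B. The Denoiser

Consider a finite zero-mean GMM with weights $\alpha_j>0$ and covariances $C_j\succeq0$, and a noise level $\sigma>0$. Put
$$F_j=C_j(C_j+\sigma^2I)^{-1},\qquad \pi_j=\alpha_j\det(C_j+\sigma^2I)^{-1/2}.$$
Let $P_i$ extract the $i$-th patch of $n_p$ pixels, with unit stride and periodic boundaries, so that $\sum_iP_i^TP_i=n_pI$. The *exact GMM denoiser* is
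$$D(y)=\frac1{n_p}\sum_{i,j}\beta_j(P_iy)\,P_i^TF_jP_iy,\qquad \beta_j(p)\propto\pi_j\exp\frac{p^TF_jp}{2\sigma^2},\tag{3}$$
where $\sum_j\beta_j=1$. It acts on each band separately. This is the denoiser of [1] before the weights $\beta_j$ are frozen. As in the analysis of [1], patch means receive no separate treatment.

Call a denoiser *admissible* if $D=\nabla\psi$ for a convex real-analytic $\psi$ and, for some $\epsilon>0$ and all $y$,
$$\langle D(y),y-D(y)\rangle\ge\epsilon\|D(y)\|^2 .\tag{4}$$
In particular, $\|D(y)\|\le\|y\|$.

**Lemma 1.** *Every exact GMM denoiser is admissible.*

*Proof.* The map (3) is the gradient of the convex analytic function
$$\psi(y)=\frac{\sigma^2}{n_p}\sum_i\log\sum_j\pi_j\exp\frac{(P_iy)^TF_jP_iy}{2\sigma^2}.$$
Moreover, $D(y)=W(y)y$ with $0\preceq W(y)\preceq(\max_j\|F_j\|)I\prec I$, which gives (4). ∎

An admissible $D$ is the proximity operator of the possibly nonconvex function $\phi=\psi^*-\frac12\|\cdot\|^2$; see [18]. At a fixed point of $T$ we have $v=Hx$ and $H^Tr=0$, hence
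$$0\in\nabla f(x)+\rho\,(\partial\psi^*(x)-x).$$
We call such an $x$ a *stationary point* of $f+\rho\phi$.

**Lemma 2.** *If $D$ is admissible, then $\|T(z)\|\le c\|z\|+C$ for some $c<1$ and $C<\infty$. In particular, every run is bounded.*

*Proof.* Whenever $z=v+r$,
$$\|\Pi v+\Pi^\perp r\|^2=\|z\|^2-2\langle v,r\rangle-\|\Pi^\perp v\|^2-\|\Pi r\|^2.\tag{5}$$
Take $v=F(z)$, so that $r_d=\nabla g(v_d)/\rho$. Cocoercivity of $\nabla g$ between $v_d$ and $0$, together with (4), gives
$$2\langle v,r\rangle\ge c_1(\|r_d\|^2+\|v_J\|^2)-C_1(1+\|z\|)$$
with $c_1>0$. The quadratic form $c_1(\|r_d\|^2+\|v_J\|^2)+\|\Pi^\perp v\|^2+\|\Pi r\|^2$ is positive definite. Indeed, if it vanishes, then $v=Hv_J=0$ and $r_J=H^Tr=0$. Thus $\|T(z)\|^2\le(1-c_2)\|z\|^2+C_1(1+\|z\|)$ with $c_2>0$. ∎

## III. How Expansive May the Denoiser Be?

### A. Convergence Results

For $m>1/2$, define
$$\Lambda^*(m)=\frac{4m+1}{2m-1}.$$

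**Theorem 1.** *Let $D$ be admissible and, if $m>1/2$, let it be $\Lambda^*(m)$-Lipschitz. Assume one of the following:*

- *(i) $m\le2$ and $\rho\ge6L$;*
- *(ii) $m>2$, the condition number of $H^TH$ is at most 3, and $\rho\ge\kappa(m)L$, for a suitable constant $\kappa(m)$ depending only on $m$.*

*Then, from every initialization, the iterates (1) converge, and the limit of $x^k$ is a stationary point of $f+\rho\phi$.*

For $J$ identity blocks, $H^TH=JI$ and the constant is $(4J-3)/(2J-3)$.

**Theorem 2.** *Let $m\le2$, and let $D$ be admissible and $\Lambda$-Lipschitz with $\Lambda<17/2$. There is a constant $\kappa'(\Lambda)$ such that, if $\rho\ge\kappa'(\Lambda)L$, both the even and the odd iterates of every run converge.*

We first prove convergence of the even and odd iterates, and then determine when their limits coincide.

### B. Reduction to Period Two

We have $F=\nabla\Psi$, where
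$$\Psi(z)=\bigl(g/\rho+\tfrac12\|\cdot\|^2\bigr)^*(z_d)+\psi(z_J).$$
This function is analytic, by the analytic inverse function theorem. Suppose that $\rho\ge\kappa L$ and that $D$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$. Put $\theta=1-1/\Lambda$ and
$$\mathcal N(v,r)=\|v\|^2-\theta\|v_J\|^2+\kappa\|r_d\|^2 .$$
For two points $z,z'$, with corresponding $v,r$ and $v',r'$,
$$\mathcal B(z',z):=\Psi(z')-\Psi(z)-\langle v,z'-z\rangle\ \ge\ \tfrac12\,\mathcal N(v'-v,r'-r).\tag{6}$$
To see this, recall that the Bregman divergence of a convex function with $\ell$-Lipschitz gradient is at least $1/(2\ell)$ times the squared difference of its gradients. Apply this to $\psi$. By conjugacy, the data part of $\mathcal B$ equals $\frac12\|v_d'-v_d\|^2$ plus a Bregman divergence of $g/\rho$, to which the same bound applies.

If $D$ is not globally Lipschitz, (6) still holds on any bounded set with some finite $\Lambda$. The usual proof takes a gradient step of size $1/\Lambda$ from $z_J'$ on the function $\psi-\langle D(z_J),\cdot\rangle$, which is minimized at $z_J$. For large $\Lambda$, that step stays in a fixed ball on which $D$ is $\Lambda$-Lipschitz.

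For $\nu\in(0,1]$ and complex vectors $v,r$, define
$$\mathcal Q(v,r)=\mathcal N(v,r)-\nu\|\Pi^\perp(v+r)\|^2-(1-\nu)\,\mathrm{Re}\langle v,v+r\rangle .$$
The condition we need is
$$\mathcal Q(v,r)>0\quad\text{whenever}\quad (v,r)\neq0,\ \ |q|=1,\ \ q(v+r)=\Pi v+\Pi^\perp r.\tag{7}$$
The next two lemmas are proved in Appendices A and B.

**Lemma 3.** *Condition (7) holds for some $\nu$ in each of these cases:*

- *(a) $m\le2$ and $\kappa=6$, with $\Lambda=\Lambda^*(m)$ if $m>1/2$, and any finite $\Lambda$ otherwise;*
- *(b) $m>2$, $H^TH$ has condition number at most 3, $\Lambda=\Lambda^*(m)$, and $\kappa$ is large in terms of $m$;*
- *(c) $m\le2$, $\Lambda<17/2$, and $\kappa$ is large in terms of $\Lambda$.*

**Lemma 4.** *Let $D$ be admissible. If (7) holds, and (6) holds for all pairs of points of a run, then $z^{2k}$ and $z^{2k+1}$ converge.*

Theorem 2 follows from Lemmas 3(c) and 4.

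### C. Excluding Two-Cycles

**Lemma 5.** *Let $D$ be as in Theorem 1, and let $\rho>0$. If $T(z)=z'$ and $T(z')=z$, then $z=z'$.*

*Proof.* Let tildes denote differences between the two points. Then $-(\tilde v+\tilde r)=\Pi\tilde v+\Pi^\perp\tilde r$, which gives $\tilde v+2\tilde r=\frac32\Pi\tilde r$. Write this vector as $H\tilde x$, so that $H^T\tilde r=\frac23H^TH\tilde x$.

Averaging Hessians along segments gives $\tilde r_d=\Gamma\tilde v_d$ and $\tilde v_J=W\tilde z_J$, with symmetric $\Gamma,W\succeq0$. Hence $\tilde r_d=\Gamma(I+2\Gamma)^{-1}A\tilde x$ and $\tilde r_J=S\tilde x$, where
$$S=\tfrac23(I+A^TA)-A^T\Gamma(I+2\Gamma)^{-1}A,\qquad \tfrac23I\preceq S\preceq\tfrac23(1+m)I .$$
It follows that $\tilde v_J=(I-2S)\tilde x$ and $\tilde z_J=(I-S)\tilde x$. Since $(t-1)/(2t-1)$ increases for $t>1/2$,
$$\tilde z_J=(S-I)(2S-I)^{-1}\tilde v_J,\qquad (S-I)(2S-I)^{-1}\preceq\frac{2m-1}{4m+1}\,I.\tag{8}$$

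If $m\le1/2$, this gives $\langle W\tilde z_J,\tilde z_J\rangle\le0$, so $\tilde v_J=0$.

If $m>1/2$, then $W\preceq\Lambda^*I$ gives $\langle\tilde v_J,\tilde z_J\rangle\ge\|\tilde v_J\|^2/\Lambda^*$. By (8), equality holds and $\tilde v_J=\Lambda^*\tilde z_J$. The function $t\mapsto\langle D(z_J+t\tilde z_J),\tilde z_J\rangle$ then has its largest possible slope, $\Lambda^*\|\tilde z_J\|^2$, throughout $[0,1]$. By analyticity it has that slope on all of $\mathbb R$. Since $\|D(y)\|\le\|y\|$ and $\Lambda^*>1$, we get $\tilde z_J=0$, and again $\tilde v_J=0$.

In both cases $\tilde x=0$, hence $\tilde r=\tilde v=0$. ∎

*Proof of Theorem 1.* The run is bounded by Lemma 2, so (6) holds along it with the parameters of Lemma 3(a) or (b). By Lemma 4, the even and odd iterates converge, and $T$ exchanges their limits. By Lemma 5, the limits coincide at a fixed point. ∎

## IV. GMM-Based Counterexamples

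### A. Realizing a Shrinkage Profile

For a function $w:\mathbb R\to[0,1)$, define
$$D_w(y)=\frac1{n_p}\sum_iw\bigl(\|P_iy\|^2/n_p\bigr)P_i^TP_iy .$$
It maps the constant image $\zeta\mathbf 1$ to $d(\zeta)\mathbf 1$, where $d(\zeta)=\zeta w(\zeta^2)$. The following lemma, proved in Appendix C, approximates such a map by a mixture denoiser while controlling its Lipschitz constant.

**Lemma 6.** *Let $w_0:\mathbb R\to[0,1)$ be Lipschitz and nondecreasing, zero on $(-\infty,0]$, and equal to a positive constant for large arguments. Suppose that $\zeta w_0(\zeta^2)$ has Lipschitz constant less than $\Lambda$. For every $\varepsilon>0$, there are a noise level and a GMM with positive definite isotropic covariances whose exact denoiser $D$ is $\Lambda$-Lipschitz and satisfies $\|D(y)-D_{w_0}(y)\|\le\varepsilon\|y\|$.*

### B. Optimality of the Constants

Consider a least-squares model $g(v_d)=\frac12\|Gv_d-y\|^2$ with data $y$. Call it *regular* if $A$ acts on each band separately and some band, with all-ones image $\mathbf 1$, has these two properties:

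- $A^TA\mathbf 1=m\mathbf 1$;
- for some $y_0$, the image $A^TG^Ty_0$ equals $\mathbf 1$ on that band.

Section V shows that HS sharpening models are regular. So is pure denoising with $A=\sqrt m\,I$ and $G=I$, for any $m>0$.

**Theorem 3.** *Fix a regular model with $m>1/2$, a patch size, a noise level $\sigma$, and $\Lambda>\Lambda^*(m)$.*

- *(i) There are a $\Lambda$-Lipschitz exact GMM denoiser and a number $\rho_0$ with the following property. For every $\rho\ge\rho_0$, there are nonempty open sets of data and of initializations for which $x^k$ does not converge.*
- *(ii) If $m=2$, the example can be chosen so that these initializations include $v^0=u^0=0$.*
- *(iii) If $m=2$ and $\Lambda>17/2$, the example in (i) can be chosen so that neither $x^{2k}$ nor $x^{2k+1}$ converges.*

*Proof.* It suffices to construct the example for one $\sigma$. Scaling $\sigma$, the component standard deviations, the data, and the initialization by a common factor scales the whole run and preserves the Lipschitz constant.

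*Step 1: an ideal iteration.* Put $a=1/(1+m)$ and $c=\gamma G^Ty_0$, with $\gamma$ chosen below. Let $T_0$ be the map (2) with $F(z)=(z_d+c,D_{w_0}(z_J))$, restricted to the distinguished band. There $A^Tc=\gamma\mathbf 1$.

Since $T_0(z)=\Pi(z-2r)+r$, states of the form
$$z^k=\xi_kH\mathbf 1+(-c,\;e_{k-1}\mathbf 1)$$
keep that form and evolve by
$$\zeta_k=\xi_k+e_{k-1},\qquad e_k=\zeta_k-d(\zeta_k),\qquad \xi_{k+1}=\xi_k+a(\gamma+e_{k-1}-2e_k).\tag{9}$$
Here $x^{k+1}=\xi_{k+1}\mathbf 1$. Substitution verifies the following solutions of (9), in which the bracketed part repeats.

| Case | $a$ | $\gamma$ | $\zeta_k$ | $d(\zeta_k)$ | $\xi_k$ |
|---|---|---|---|---|---|
| (i) | $<2/3$ | 2 | $[3,\ 5-3a]$ | $[0,\ 4-3a]$ | $[2,\ 2-3a]$ |
| (ii) | $1/3$ | 27 | $18,\ 33,\ [41,\ 35]$ | $0,\ 0,\ [20,\ 2]$ | $18,\ 15,\ [8,\ 14]$ |
| (iii) | $1/3$ | 45 | $[69,\ 77,\ 51,\ 73]$ | $[0,\ 62,\ 0,\ 28]$ | $[24,\ 8,\ 36,\ 22]$ |

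Row (ii) starts at $T_0(0)=18H\mathbf 1+(-c,0)$, so it is the orbit of the zero initialization.

Sort the nodes $\zeta_k$ of a row. The ratios $d(\zeta_k)/\zeta_k$ are then nondecreasing and less than 1. The largest slope between consecutive nodes is $(4-3a)/(2-3a)=\Lambda^*(m)$ in row (i), $3$ in row (ii), and $17/2$ in row (iii).

On a small interval around each node, let $d$ follow the ray from the origin through the prescribed value. Join these pieces by segments, and continue the first and last rays. If the intervals are small, all slopes are less than $\Lambda$. The ratio $d(\zeta)/\zeta$ is monotone on each segment, hence nondecreasing. Thus $w_0(t)=d(\sqrt t)/\sqrt t$, extended by zero, satisfies the hypotheses of Lemma 6.

*Step 2: stability.* Near each point of the cycle, $D_{w_0}$ is multiplication by a constant $w\in[0,1)$. So $T_0$ is affine there, with linear part
$$z\mapsto\Pi v+\Pi^\perp r,\qquad v=(z_d,wz_J),\quad r=(0,(1-w)z_J).$$
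By (5), this linear map has norm less than 1. Indeed, $\langle v,r\rangle\ge0$, and $\Pi r=\Pi^\perp v=0$ forces first $z_J=0$ and then $z_d=0$.

Consequently, for every small $\varrho>0$ there is an $\varepsilon\in(0,\varrho)$ with the following property. Any sequence that starts within $\varepsilon$ of the ideal starting point and satisfies
$$\|z^{k+1}-T_0(z^k)\|\le\varepsilon(1+\|z^k\|)\tag{10}$$
stays within $\varrho$ of the corresponding ideal iterate forever. Continuity handles the finitely many steps before the cycle, and contraction handles the rest.

*Step 3: the actual iteration.* Take $D$ from Lemma 6 with this $\varepsilon$. Let $T_\infty$ be the map (2), on all bands, with $F(z)=(z_d+c,D(z_J))$. It acts band by band, and on the distinguished band $\|T_\infty(z)-T_0(z)\|\le\varepsilon\|z\|$.

Choose data $y=\rho(\gamma y_0+y')$ with $\|y'\|\le1$. Then
$$\mathrm{prox}_{g/\rho}(z_d)=(I+G^TG/\rho)^{-1}(z_d+c+G^Ty'),$$
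so that
$$\|T(z)-T_\infty(z)\|\le C\bigl((1+\|z\|)/\rho+\|y'\|\bigr).\tag{11}$$
The map $T_\infty$ comes from a linear data term, so Lemma 2 applies to it. With (11), this shows that the runs of $T$ from a fixed bounded set are bounded, uniformly in $y'$ and in large $\rho$. Along those runs, the right side of (11) is at most $\varepsilon$ once $\rho\ge\rho_0$ and $y'$ is small.

Hence (10) holds on the distinguished band. There, $x^{k+1}=(H^TH)^{-1}H^T(2v^k-z^k)$ stays within $O(\varrho)$ of $\xi_{k+1}\mathbf 1$. For small $\varrho$, the last column of the table gives all three claims. ∎

## V. Consequences for Hyperspectral Sharpening

Algorithm 1 of [1] estimates a coefficient image $X$ by running (1) from $v^0=u^0=0$, with $A:X\mapsto(XB,X)$ and
$$g(V_1,V_2)=\tfrac12\|EV_1M-Y_h\|_F^2+\tfrac\lambda2\|REV_2-Y_m\|_F^2 .$$
Here $M$ is a subsampling matrix, $E$ a spectral basis, and $R$ a spectral response. We assume that $\lambda>0$, that $RE\ne0$, and that $B$ is a cyclic blur whose kernel is nonnegative and sums to one.

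Then $m=2$, this value is attained on constant bands, and we may take $L=\max\{\|E\|^2,\lambda\|RE\|^2\}$. The model is regular: for $Y_h=0$ and a suitable spatially constant $Y_m$, the image $\lambda E^TR^TY_m$ equals $\mathbf 1$ on some band. Theorems 1–3 give the following.

**Corollary 1.** *Fix such a model, and run Algorithm 1 of [1] with an exact GMM denoiser.*

- *(i) If the denoiser is 3-Lipschitz and $\rho\ge6L$, the algorithm converges to a stationary point for all data.*
- *(ii) For every $\Lambda>3$, there is a $\Lambda$-Lipschitz exact GMM denoiser for which, at every sufficiently large $\rho$, the algorithm fails to converge on a nonempty open set of data.*
- *(iii) At large $\rho$ and for arbitrary initializations, convergence of the even and odd iterates is guaranteed by every Lipschitz bound below $17/2$, and by none above it.*

The oscillation can be removed by changing one line. Give the denoiser block a weight $\omega\ge1$ in the first update:
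$$x^{k+1}=(A^TA+\omega I)^{-1}\bigl(A^T(v_d^k+u_d^k)+\omega(v_J^k+u_J^k)\bigr).$$

**Corollary 2.** *The weighted algorithm converges for all data, all initializations, all $\rho\ge6L$, and all $\Lambda$-Lipschitz exact GMM denoisers if and only if*
$$\omega\ge4\qquad\text{or}\qquad\Lambda\le\frac{8+\omega}{4-\omega}.$$
*For $\omega\ge4$ and $\rho\ge6L$, it converges to a stationary point of $f+\omega\rho\phi$ with every exact GMM denoiser, Lipschitz or not.*

*Proof.* Divide the data-block variables by $\sqrt\omega$. The result is (1) with operator $A/\sqrt\omega$, data term $g(\sqrt\omega\,\cdot)$, and penalty $\omega\rho$. This model is regular, has $m=2/\omega$, and has smoothness constant $\omega L$. Apply Theorems 1(i) and 3(i). ∎

## VI. A Two-Component Example for Image Pairs

The examples of Section IV use many components, and their objectives need not be convex. Neither feature is necessary for failure. Consider the blurred/noisy pair model of [1]:
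$$Ax=(Bx,x),\qquad g(v_1,v_2)=\tfrac12\|v_1-y_b\|^2+\tfrac\lambda2\|v_2-y_n\|^2,$$
with $B\mathbf 1=B^T\mathbf 1=\mathbf 1$. This is the one-band case of Section V, without subsampling. We apply the three-block iteration (1) to it. The result does not concern the two-block algorithm that [1] uses for image pairs.

**Theorem 4.** *Let $\lambda>\rho>0$, $\sigma>0$, and $0<c_1<c_2$. There are mixture weights for the covariances $c_1I,c_2I$, and data $y_b,y_n$, such that $f+\rho\phi$ is strongly convex, but the sequence $x^k$ generated by (1) with the exact GMM denoiser fails to converge for Lebesgue-almost every initialization.*

The proof is in Appendix D. The mixture is of the kind shown in [1, Fig. 1].

## VII. Conclusion

At large penalties, the convergence guarantee of [1] for HS sharpening extends from frozen weights to exact GMM denoisers of Lipschitz constant at most 3, and to no larger constant. Weighting the denoiser block by 4 extends it to every zero-mean mixture. The limit is then a stationary point, which need not be a global minimizer.

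The positive results require a large penalty, and we have not optimized the factor 6. They do not cover the small penalty reported in the experiments of [1]. In Theorem 3, the denoiser stays fixed while $\rho$ varies, so the regularization parameter $\tau=\rho\sigma^2$ of [1] grows with $\rho$, and so do the data. Our mixtures are constructed, and we do not know how often mixtures learned from real scenes produce these oscillations.

## Appendix A: Proof of Lemma 3

Put $\delta=1-\bar q$ and $s=|\delta|^2\in[0,4]$. Then $\mathrm{Re}\,\delta=s/2$ and $\mathrm{Re}\,\delta^2=-s(1-s/2)$. The constraint in (7) says that $\Pi r=-\delta\Pi v$ and $\Pi^\perp v=-\delta\Pi^\perp r$. Therefore
$$\mathcal Q=\alpha\|\Pi v\|^2+\beta\|\Pi^\perp r\|^2-\theta\|v_J\|^2+\kappa\|r_d\|^2,$$
where $\alpha=\nu+(1-\nu)s/2$ and $\beta=s-\alpha$.

The singular value decomposition of $A$ splits this form into orthogonal planes and lines. Let $e$ and $e'$ be right and left singular vectors for a singular value $\sqrt\mu>0$. Put $a=1/(1+\mu)$ and $b=1-a$. In the corresponding plane, write
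$$\Pi v=\xi\,(\sqrt b\,e',\sqrt a\,e),\qquad \Pi^\perp r=\eta\,(-\sqrt a\,e',\sqrt b\,e).$$
The form becomes
$$\alpha|\xi|^2+\beta|\eta|^2-\theta|\sqrt a\,\xi-\delta\sqrt b\,\eta|^2+\kappa|\delta\sqrt b\,\xi+\sqrt a\,\eta|^2 .$$
Its diagonal entries are $\alpha-\theta a+\kappa bs$ and $\beta-\theta bs+\kappa a$. Its off-diagonal entry has squared modulus $abs[(\kappa-\theta)^2+\theta\kappa s]$. Its determinant is thus
$$\Delta=\kappa h+\alpha\beta-\theta(a\beta+bs\alpha),\qquad h=a\alpha+bs\beta-\theta(a^2-2abs+bs^2).\tag{12}$$

On $\ker A^T$ the coefficient of the form is $\beta+\kappa$, which is positive for $\kappa>1$. On $\ker A$, where $a=1$, it is $\alpha-\theta$. Every choice below has $\alpha\ge\nu>\theta a$, so this coefficient and the first diagonal entry are positive. It remains to show that $\Delta>0$.

The form decreases as $\theta$ increases, so we may increase $\theta$. With $a_0=1/(1+m)$, we have $a\ge a_0$, and $\Lambda=\Lambda^*(m)$ means $\theta=2/(4-3a_0)$.

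*Case (a).* Take $\nu=1$. Then $a\in[1/3,1]$ and
$$\Delta=6b(1-\theta)s^2+\bigl[6b(2a\theta-1)+1-\theta\bigr]s+(6a-1)(1-\theta a).$$
If $a\ge2/3$, we may assume $3/4\le\theta<1$. All coefficients are then nonnegative, and the last is positive.

If $a<2/3$, increase $\theta$ to $2/(4-3a)$ and put $p=b(2-3a)$. Then
$$(4-3a)\Delta=6ps^2+\bigl[6b(7a-4)+2-3a\bigr]s+(6a-1)(4-5a).$$
Since $a\ge1/3$, we have $6(7a-4)\ge-10(2-3a)$ and $1\ge3b/2$. The bracket is therefore at least $-17p/2$. Minimizing over $s$ gives
$$(4-3a)\Delta\ge(6a-1)(4-5a)-\tfrac{289}{96}(1-a)(2-3a).$$
The right side is concave in $a$. It equals $47/144$ at $a=1/3$ and $2$ at $a=2/3$, so it is positive.

In the other two cases, it suffices by (12) to prove $h>0$ on the compact range of $(a,s)$ and then take $\kappa$ large. The function $h$ is concave in $a$, because its $a^2$ coefficient is $-\theta(1+2s)$.

*Case (b).* Here $a\in[a_0,a_1]$ with $a_1=3a_0<1$. First take $\nu=\theta a_1$. Substitution gives
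$$
\begin{aligned}
h(a_0,s)&=\tfrac14\theta a_0\bigl(3(1-a_0)s^2-5a_0s+8a_0\bigr),\\
h(a_1,s)&=\tfrac14\theta a_1s\bigl((1-a_1)s+8-7a_1\bigr).
\end{aligned}
$$
The first quadratic has discriminant $25a_0^2-96a_0(1-a_0)<0$. By concavity, $h>0$ except at $(a_1,0)$, where $h=0$. Near that point, $\partial h/\partial\nu=(1-s/2)(a-bs)>0$. A small increase of $\nu$ thus makes $h$ positive everywhere, and gives $\nu>\theta a_1$.

*Case (c).* Take $\nu=47/51$. At $\theta=15/17$, which corresponds to $\Lambda=17/2$,
$$h(1/3,s)=\tfrac8{153}(s-2)^2,\qquad h(1,s)=\tfrac2{51}(1+s).$$
By concavity, $h\ge0$ for $a\in[1/3,1]$. Since $a^2-2abs+bs^2=(a-bs)^2+abs^2>0$, every smaller $\theta$ gives $h>0$. ∎

## Appendix B: Proof of Lemma 4

Define the analytic function
$$\Phi(z,z')=\langle(\Pi-\Pi^\perp)z,z'\rangle+\tfrac12\|\Pi^\perp z\|^2+\tfrac12\|\Pi^\perp z'\|^2-\Psi(z)-\Psi(z').$$
Put $\Phi_k=\Phi(z^k,z^{k+1})$ and $\tilde z^k=z^{k+2}-z^k$, and define $\tilde v^k,\tilde r^k$ in the same way. From (2), $v^k=(\Pi-\Pi^\perp)z^{k+1}+\Pi^\perp z^k$. Substitution yields
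$$\Phi_k-\Phi_{k+1}=\mathcal B(z^{k+2},z^k)-\tfrac12\|\Pi^\perp\tilde z^k\|^2,\qquad \|\nabla\Phi(z^k,z^{k+1})\|=\|\tilde z^k\|.\tag{13}$$
Adding (6) in both orders gives $\langle\tilde v^k,\tilde z^k\rangle\ge\mathcal N(\tilde v^k,\tilde r^k)$. Together with (6) and (13), this shows that
$$2\nu(\Phi_k-\Phi_{k+1})\ge\mathcal Q(\tilde v^k,\tilde r^k).\tag{14}$$

The right side can be negative at a single step, so we sum it. By (7) and compactness, there are $c,C>0$ such that, for all complex $v,r$ and all $|q|=1$,
$$\mathcal Q(v,r)+C\|q(v+r)-\Pi v-\Pi^\perp r\|^2\ge c\|v+r\|^2 .$$
Apply this to the Fourier transform of the sequence $(\tilde v^k,\tilde r^k)$ truncated to $i\le k\le j$. The truncated sequence satisfies $\tilde z^{k+1}=\Pi\tilde v^k+\Pi^\perp\tilde r^k$ except at $k=i-1$ and $k=j$, where the errors are $\tilde z^i$ and $-\tilde z^{j+1}$. Parseval's identity and (14) give
$$c\sum_{k=i}^j\|\tilde z^k\|^2\le2\nu(\Phi_i-\Phi_{j+1})+C\bigl(\|\tilde z^i\|^2+\|\tilde z^{j+1}\|^2\bigr).\tag{15}$$
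The run is bounded by Lemma 2, so the tails $S_i=\sum_{k\ge i}\|\tilde z^k\|^2$ are finite. By (13), $|\Phi_k-\Phi_{k+1}|=O(\|\tilde z^k\|^2)$, so $\Phi_k$ has a limit $\Phi_\infty$.

We use the Łojasiewicz inequality in the following form [17]. If an analytic function $\Phi$ equals $\Phi_\infty$ on a compact set, then $|\Phi-\Phi_\infty|^\vartheta\le C'\|\nabla\Phi\|$ near that set, for some $\vartheta\in[1/2,1)$ and some $C'$. Apply it to the cluster set of $(z^k,z^{k+1})$, and let $j\to\infty$ in (15). We obtain $S_i^\vartheta\le C''\|\tilde z^i\|$ for large $i$. Whenever $S_i>0$, it follows that
$$\|\tilde z^i\|\le C''\,\frac{S_i-S_{i+1}}{S_i^\vartheta}\le\frac{C''}{1-\vartheta}\bigl(S_i^{1-\vartheta}-S_{i+1}^{1-\vartheta}\bigr).$$
Hence $\sum_k\|z^{k+2}-z^k\|<\infty$. ∎

## Appendix C: Proof of Lemma 6

By hypothesis, $w_0(t)+2tw_0'(t)\le\Lambda'<\Lambda$ for almost every $t$. Let $\ell(t)=1/(1+e^{-t})$ and $k_\eta(t)=\ell'(t/\eta)/\eta$. The smoothed function $\bar w=k_\eta*w_0$ satisfies $|\bar w-w_0|=O(\eta)$ and
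$$\bar w(t)+2t\bar w'(t)\le\Lambda'+2\|w_0'\|_\infty\int|u|k_\eta(u)\,du=\Lambda'+O(\eta).$$
Fix $\eta$ so small that the first error is below $\varepsilon/2$ and the second bound is below $\Lambda$.

Let $\delta=(\sup w_0)/N$, and let $t_i$ be the first point at which $w_0=i\delta$, for $1\le i\le N$. The staircase $w_N(t)=\delta\,\#\{i:t_i\le t\}$ is within $\delta$ of $w_0$, and it equals $w_0$ outside a compact interval independent of $N$. Put
$$w(t)=\delta+(k_\eta*w_N)(t)=\delta+\delta\sum_{i=1}^N\ell\Bigl(\frac{t-t_i}\eta\Bigr).$$
Then $|w-\bar w|\le2\delta$. Also $w'-\bar w'=k_\eta'*(w_N-w_0)$, and $k_\eta'$ decays exponentially, so $\sup_t|t|\,|w'-\bar w'|=O(\delta)$. For large $N$, we therefore have
$$|w-w_0|\le\varepsilon,\qquad w+2tw'\le\Lambda,\qquad (N+1)\delta<1 .$$

The first inequality gives $\|D_w(y)-D_{w_0}(y)\|\le\varepsilon\|y\|$. The patch map $p\mapsto w(t)p$, with $t=\|p\|^2/n_p$, has a symmetric Jacobian with eigenvalues $w$ and $w+2tw'$, both in $[0,\Lambda]$. Averaging over patches shows that $D_w$ is $\Lambda$-Lipschitz.

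It remains to realize $D_w$ by a mixture. Take $\sigma^2=n_p\delta\eta/2$, and choose isotropic covariances with $F_j=(j+1)\delta I$, for $j=0,\dots,N$. Choose the weights so that, up to a common factor,
$$\sum_j\pi_jX^j=\prod_{i=1}^N(1+e^{-t_i/\eta}X).$$
By (3), $\beta_j\propto\pi_je^{jt/\eta}$. Logarithmic differentiation at $X=e^{t/\eta}$ gives $\sum_jj\beta_j=\sum_i\ell((t-t_i)/\eta)$. Hence $\sum_j\beta_jF_j=w(t)I$, and the exact denoiser is $D_w$. ∎

## Appendix D: Proof of Theorem 4

The function $f+\rho\phi$ is $(\lambda-\rho)$-strongly convex. A fixed point of $T$ is determined by its stationary point $x$, so $T$ has at most one fixed point.

*An unstable fixed point.* Put $\mu_j=c_j/(c_j+\sigma^2)$. By (3), $D=D_w$ with
$$w(t)=\mu_1+(\mu_2-\mu_1)\,\ell\Bigl(\frac{t-t_1}{\eta}\Bigr),\qquad\eta=\frac{2\sigma^2}{n_p(\mu_2-\mu_1)}.$$
The mixture weights can give $t_1$ any positive value. At $\zeta=\sqrt{t_1}$, we have $d'(\zeta)\ge t_1(\mu_2-\mu_1)/(2\eta)$, which can be made arbitrarily large. Choose
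$$y_b=y_n=\Bigl(d(\zeta)+\frac{\rho(\zeta-d(\zeta))}{1+\lambda}\Bigr)\mathbf 1 .$$
Then $v=d(\zeta)H\mathbf 1$ and $z_J=\zeta\mathbf 1$ give $H^Tr=0$, so they define a fixed point $z^*$.

The Jacobian $T'(z^*)$ preserves the three-dimensional space of triples of constant images. On that space, $\Pi$ is averaging, and $F'=W=\mathrm{diag}(w_1,w_2,w_3)$ with
$$w_1=\frac\rho{\rho+1},\qquad w_2=\frac\rho{\rho+\lambda},\qquad w_3=d'(\zeta).$$
The rank-one determinant formula gives, on that space,
$$\det(I+T')=\det\bigl(2I-W+\Pi(2W-I)\bigr)=\prod_{j}(2-w_j)\Bigl(\sum_j\frac1{2-w_j}-1\Bigr).$$
The first two terms of the sum add up to more than 1, so the determinant is negative for large $w_3$. Thus $T'(z^*)$ has a real eigenvalue less than $-1$.

*The convergent runs form a null set.* We use a standard argument; compare [19]. Split the space into the invariant subspaces $E_u$ and $E_s$ of $T'(z^*)$ belonging to eigenvalues of modulus greater than 1 and at most 1. For suitable norms and some $\epsilon>0$, the Jacobian expands $E_u$ by at least $1+3\epsilon$ and $E_s$ by at most $1+\epsilon$. Use the maximum of the two norms, and take a closed ball around $z^*$ on which $T-T'(z^*)$ is $\epsilon$-Lipschitz.

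Within this ball, a difference of two orbits whose $E_u$ component dominates keeps that property, and it grows by at least $1+2\epsilon$ per step. So the closed set $Z$ of points whose orbits never leave the ball meets each translate of $E_u$ at most once. By Fubini's theorem, $Z$ is null.

The symmetric matrix $F'(0)$ has eigenvalues in $(0,1)$. Hence $2T'(0)-I=(\Pi-\Pi^\perp)(2F'(0)-I)$ has norm less than 1, and $\det T'(0)\ne0$. Since $T$ is analytic, it is a local diffeomorphism outside a null set, so preimages of null sets are null. Every convergent orbit starts in the null set $\bigcup_kT^{-k}(Z)$. The map $(v^0,u^0)\mapsto z^1$ is a linear surjection, so the corresponding initializations also form a null set.

*From $z^k$ to $x^k$.* Suppose that $x^k$ converges. We have $z_d^{k+1}=Ax^{k+1}+r_d^k$, and $z_d\mapsto r_d$ is a strict contraction, so $z_d^k$ and $r_d^k$ converge. The identity $H^TH(x^{k+1}-x^k)=H^T(r^{k-1}-2r^k)$ then shows that $r_J^k-\frac12r_J^{k-1}$ converges. Hence $r_J^k$ converges, and so does $z^{k+1}=Hx^{k+1}+r^k$. Therefore $x^k$ converges only for a null set of initializations. ∎
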